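\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{{\beta_{\min}}}
\newcommand{\bmax}{{\beta_{\max}}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Pcount}{P^{\delta,\eps}_{\tt count}}
\newcommand{\Pratio}{P^{\eps}_{\tt ratio\text{-}all}}

\title{\Large\bf Count estimation for Gibbs distributions with priced queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
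\maketitle

\begin{abstract}
We study how to estimate the counts $c_x=|H^{-1}(x)|$ of a Gibbs distribution $\propto e^{\beta H(\omega)}$, where $H(\omega)\in\{0\}\cup[1,n]$, from independent samples of $H$ at chosen values of $\beta$. Harris and Kolmogorov gave near-optimal algorithms when all $\beta$ in an interval can be sampled at equal cost. We extend their theorem to an arbitrary known price $w(\beta)\in[1,\infty]$ per sample. An infinite price means that $\beta$ cannot be sampled.

The answer depends on two parameters of the instance and the prices: a shortest-path length $L$, and the value $C_\delta$ of a covering linear program. For accuracy $\eps$ and detection threshold $\delta$, our algorithm pays $(L^2+C_\delta)/\eps^2$ up to logarithmic factors, with high probability and without knowing either parameter. We prove a matching lower bound for every price function and every instance, when $\eps$ and the failure probability are below absolute constants. It holds on a slight perturbation of the instance, against any algorithm that is correct on all instances near that perturbation.

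Unit prices recover the theorem of Harris and Kolmogorov. With the same samplers that they use, we reduce the time to count connected subgraphs of every size from $\tilde O(|E|^3/\eps^2)$ to $\tilde O(|E|^2/\eps^2)$, and we save a factor of $|V|$ in their bound for matchings.
\end{abstract}

\section{Introduction}

Reductions from counting to sampling are usually judged by how many samples they draw. The samples, however, come from different temperatures, and a sampler may be fast at one temperature, slow at another, and unavailable at a third. In this paper we ask what it costs to count when each temperature has its own price.

We work in the model of Harris and Kolmogorov \cite{HK}. An instance is a nonzero, finitely supported vector of \emph{counts} $c_x\ge0$, indexed by the values $x\in\X$ of a Hamiltonian. In the \emph{continuous setting} $\X=\{0\}\cup[1,n]$, and in the \emph{integer setting} $\X=\{0,\dots,n\}$. The \emph{log-concave setting} is the integer setting with positive, log-concave counts. A query at a \emph{temperature} $\beta\in[\bmin,\bmax]$ returns an independent sample from
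\[
\mu_\beta(x)=\frac{c_xe^{\beta x}}{Z(\beta)},\qquad Z(\beta)=\sum_x c_xe^{\beta x}.
\]
Write $Q(\beta)=Z(\beta)/Z(\bmin)$. We are given $n\ge2$ and a bound $q\ge\max\{2,\log Q(\bmax)\}$, and we take $\bmin<\bmax$ to be finite.\footnote{The case $\bmin=-\infty$ of \cite{HK} reduces to this one. Replacing $-\infty$ by $\bmax-q-\log(1/\eta)$ changes each $\pi(x)$ and $\Delta(x)$ by a factor of at most $1+\eta$.} Define
\[
\pi(x)=\frac{c_x}{Z(\bmin)},\qquad \Delta(x)=\max_{\beta\in[\bmin,\bmax]}\mu_\beta(x).
\]
For $\delta,\eps\in(0,\frac12)$, the problem $\Pcount$ asks for a vector $\hat\pi$ that vanishes where $c_x=0$ and elsewhere satisfies
\[
|\hat\pi(x)-\pi(x)|\le\eps\,\pi(x)\bigl(1+\delta/\Delta(x)\bigr).
\]
The problem $\Pratio$ asks for a function $\hat Q$ with $|\log\hat Q-\log Q|\le\eps$ on all of $[\bmin,\bmax]$. The allowed failure probability is $\gamma\in(0,\frac12)$.

The main theorem of \cite{HK} solves $\Pcount$ with an expected number of queries of order
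\begin{equation}\label{eq:HK}
\frac{S^2+S/\delta}{\eps^2}\log\frac{q}{\delta\gamma},\qquad
\frac{n^2+n/\delta}{\eps^2}\log^2\frac{nq}{\gamma},\qquad
\frac{\min\{(q+n)\log n,n^2\}+1/\delta}{\eps^2}\log\frac{nq}{\gamma}
\end{equation}
in the continuous, integer and log-concave settings respectively. Here and below, $S=\min\{q,\sqrt{q\log n}\}$.

We charge $w(\beta)$ for a query at $\beta$. The \emph{price function} $w:[\bmin,\bmax]\to[1,\infty]$ is known to the algorithm. We assume only that it is Borel and finite somewhere. We write $W=\sup w$, which may be infinite. The problems themselves do not change. In particular, $\Delta$ is still a maximum over all temperatures, including those that cannot be sampled.

\subsection{Our contributions}

Two parameters govern the price of $\Pcount$. To define them, let
\[
g_\beta(x)=\frac{e^{\beta x}}{Z(\beta)},\qquad g^*(x)=\max_\beta g_\beta(x),\qquad r_\beta(x)=\frac{g_\beta(x)}{g^*(x)}\qquad\text{for }x\in[0,n].
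\]
Thus $\mu_\beta(x)=\Delta(x)r_\beta(x)$, and $r_\beta(x)$ compares $\beta$ with the best temperature for observing $x$. The first parameter is the price of observing every value often enough:
\begin{equation}\label{eq:C}
C_\delta=\inf\Bigl\{\int w\,d\N\ :\ \int r_\beta(x)\,d\N(\beta)\ge\frac1{\Delta(x)+\delta}\ \text{ for all }x\in\X\Bigr\},
\end{equation}
where $\N$ ranges over measures on $[\bmin,\bmax]$.

The second parameter measures how hard it is to put observations from different temperatures on a common scale. Pad $\mu_\beta$ with atoms at the two extreme values, to get the sub-probability measure
\[
\nu_\beta=\tfrac13\bigl(\mu_\beta+r_\beta(0)\one_0+r_\beta(n)\one_n\bigr).
\]
A \emph{link} is a triple $(s,\beta,s')$ with $s,s'\in[0,n]$, and its \emph{toll} is
\[
\frac{w(\beta)}{\min\{\nu_\beta[0,s],\ \nu_\beta[s',n]\}}.
\]
This is the expected payment at $\beta$ needed to see the rarer of the two tails. A \emph{chain} is a sequence of links $(s_{i-1},\beta_i,s_i)$, $i=1,\dots,t$, with $s_0=0$ and $s_t=n$. Neither the $s_i$ nor the $\beta_i$ need be monotone. The \emph{length} of a chain is the sum of the square roots of its tolls, and we let
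\[
L=\text{the infimum of the lengths of all chains}.
\]
Both parameters are finite, and $L\ge1$. Our bounds also contain a search term that does not depend on $\eps$ or $\delta$:
\[
\Sigma=L\,U\log(2U)\log\frac{nqL}{\gamma},\qquad\text{where }U=\min\{L,\sqrt W\}.
\]

\begin{theorem}\label{th:main}
Let $R=q/\delta$ in the continuous setting and $R=n$ in the integer setting. For every price function $w$ there is an algorithm which, on every instance and with probability at least $1-\gamma$, solves $\Pcount$ and pays
\[
O\Bigl(\frac{L^2\log\frac1\gamma+C_\delta\log\frac R\gamma}{\eps^2}+\Sigma\Bigr).
\]
The algorithm is not given $L$ or $C_\delta$, and the implied constant is absolute.
\end{theorem}

The lower bounds in \cite{HK} exhibit particular hard instances at unit prices. Ours applies near every instance and for all prices.

\begin{theorem}\label{th:lb}
Let $\eps\le\frac1{200}$ and $\gamma\le\frac18$. Fix a price function and an instance $c$, with parameters $L$ and $C_\delta$. There is an instance $c'\ge c$ on $\X$, whose partition function satisfies $Z\le Z'\le(1+9\delta)Z$ on $[\bmin,\bmax]$, with the following property. Suppose an algorithm solves $\Pcount$ with failure probability at most $\gamma$ on every instance whose counts are within a factor of $2$ of $c'$. Then on $c'$, with probability at least $\frac14$, it pays
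\[
\Omega\Bigl(\frac{L^2+C_\delta}{\eps^2}\log\frac1\gamma\Bigr).
\]
If $\Delta(x)\ge\delta$ for all $x\in\X$, then $c'=c$.
\end{theorem}

The ratio between the two bounds is $O(\log R+\eps^2\log(2L)\log(nqL))$. It is a constant once $\gamma\le1/R$ and $\eps^{-2}\ge\log(2L)\log(nqL)$; we do not claim that the logarithms are necessary otherwise. The instances in Theorem~\ref{th:lb} have $\log Q(\bmax)\le q+4$. They need not be log-concave even if $c$ is, so the theorem does not apply to algorithms that rely on a promise of log-concavity.

\paragraph{Estimating the partition ratio.} As in \cite{HK}, the count algorithm begins by estimating $Q$.

\begin{theorem}\label{th:ratio}
For every price function there is an algorithm which, with probability at least $1-\gamma$, solves $\Pratio$ and pays $O(L^2\eps^{-2}\log\frac1\gamma+\Sigma)$.
\end{theorem}

\paragraph{Unit prices.} Taking $w\equiv1$ gives all three bounds in (\ref{eq:HK}), with smaller logarithmic factors.

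\begin{corollary}\label{cor:unit}
$\Pcount$ can be solved with the following expected numbers of queries:
\begin{itemize}
\item $O\bigl(\eps^{-2}(S^2\log\frac1\gamma+\frac S\delta\log\frac q{\delta\gamma})\bigr)$ in the continuous setting;
\item $O\bigl(\eps^{-2}(n^2\log\frac1\gamma+\frac n\delta\log\frac n\gamma)+n\log q\bigr)$ in the integer setting;
\item $O\bigl(\eps^{-2}(\min\{S,n\}^2\log\frac1\gamma+(n+\frac1\delta)\log\frac n\gamma)+n\log q\bigr)$ in the log-concave setting.
\end{itemize}
\end{corollary}

The first of these also appears in the body of \cite{HK}. For $q<\log n$ we obtain it by replacing Theorem~\ref{th:ratio} with the ratio algorithm of \cite{HS}.

\paragraph{Earlier work.} At unit prices, the estimation of $Q(\bmax)$ has been studied in a long line of papers, including \cite{SVV,Huber,Kol,HK}. Recent work reduces the number of adaptive rounds \cite{HKLYZ,GLYYZ}, and Guo, Liu, Yang, Yin and Zhang \cite{GLYYZ} prove that $S^2/\eps^2$ queries are necessary in the worst case. These papers charge the same amount for every query and may query the whole interval.

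Competitive analysis of priced queries goes back to Charikar et al.\ \cite{CFGKRS}. In free energy computation, Bennett \cite{Bennett} already considered two states with unequal sampling costs. Effort along a path of states is often allocated by thermodynamic length \cite{Shenfeld}, and \cite{DAIS} derives an asymptotically optimal allocation that accounts for autocorrelation times. Closest to our parameter $L$ is the work of Micaletto \cite{Mic}. For a \emph{given} finite list of distributions and sample sizes, he shows that the error of a log partition ratio is governed by an effective resistance. Here the algorithm must itself find the temperatures and sample sizes, the search is charged for, and the lower bound ranges over all adaptive choices.

\subsection{Algorithmic sampling-to-counting}

The running times in \cite{HK} multiply the number of samples by the time of the slowest sample. When the sampler slows down polynomially in $e^\beta$, this can lose a factor of $n$. In the next three statements $\tilde O$ hides powers of the logarithms of the parameters, including $1/\eps$ and $1/\gamma$.

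\begin{theorem}\label{th:app}
Consider the log-concave setting with known $f_0,f\ge2$ such that
\[
c_1\le f_0c_0,\qquad (k+1)\,c_{n-k-1}\le f\,c_{n-k}\quad\text{for }0\le k<n.
\]
Let $w(\beta)=(1+e^\beta)^a$ on $[-\log f_0,\log(5f)]$, for a constant $a\ge1$. With probability at least $1-\gamma$, all ratios $c_x/c_0$ can be estimated to relative error $\eps$ at total price $\tilde O((n+f^a)/\eps^2)$.
\end{theorem}

The corresponding bound from \cite{HK} is $\tilde O(nf^a/\eps^2)$. When $f^a\ge n$, we obtain all the counts for the price of $\tilde O(1/\eps^2)$ samples at the most expensive temperature.

\begin{corollary}\label{cor:sub}
For a connected graph $G=(V,E)$, the numbers of connected spanning subgraphs of all sizes can be estimated simultaneously, to relative error $\eps$ and with probability $1-\gamma$, in expected time $\tilde O(|E|^2/\eps^2)$.
\end{corollary}

\begin{corollary}\label{cor:match}
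Let $G=(V,E)$ be a simple graph with a perfect matching. Suppose the ratio of near-perfect to perfect matchings is at most a known number $f$. Then the numbers of matchings of all sizes can be estimated simultaneously, to relative error $\eps$ and with probability $1-\gamma$, in expected time $\tilde O(|E||V|^2f/\eps^2)$. For minimum degree at least $|V|/2$ this is $\tilde O(|V|^6/\eps^2)$.
\end{corollary}

The bounds in \cite{HK}, with the same samplers, are $\tilde O(|E|^3/\eps^2)$, $\tilde O(|E||V|^3f/\eps^2)$ and $\tilde O(|V|^7/\eps^2)$. We bound computation time only in these applications. For an arbitrary function $w$, our results concern the price alone.

\subsection{Overview}

\paragraph{Estimating $Q$.} Consecutive links of a chain share a value $s_i$, and both temperatures put mass on both sides of it. This suffices to estimate the ratio of their partition functions, and to interpolate between them. Spending on each link in proportion to the square root of its toll gives a total of $L^2/\eps^2$ (Section~\ref{sec:ratio}).

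\paragraph{Estimating the counts.} The number of observations of $x$ per unit price at $\beta$ is $c_xg_\beta(x)/w(\beta)$. The logarithm of $g_\beta(x)/w(\beta)$ is affine in $x$, so the best temperatures form the upper envelope of a family of lines. We cut $[0,n]$ into cells on which the envelope is nearly affine, and use one temperature per cell. Every line falls away from the envelope at a steady rate from cell to cell. Hence no temperature is useful for many cells, and this simple plan solves (\ref{eq:C}) up to a constant (Section~\ref{sec:count}).

\paragraph{Obtaining a chain.} We sweep from $0$ to $n$ without knowing the tolls. A link of toll about $d^2$ is attempted once every $d$ rounds and takes $d$ rounds to complete. The sweep ends after $O(L)$ rounds and leaves behind a chain of length $O(L)$ (Section~\ref{sec:chain}).

\paragraph{The lower bound.} The main step is a duality statement. There is a monotone function that rises by $\Theta(L)$ over $[0,n]$ and has variance $O(w(\beta))$ at every $\beta$. The envelope alone does not give this: a temperature below the envelope can still be valuable because its samples fall on both sides of a gap. We show that one extra temperature per cell boundary accounts for this effect (Lemma~\ref{lem:dual}). Tilting the counts by the resulting function gives the lower bound (Section~\ref{sec:lb}).

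\section{Preliminaries}

Let $z=\log Z$, so that $z'(\beta)$ and $z''(\beta)$ are the mean and variance of $X\sim\mu_\beta$. Since $\partial_\beta\log g_\beta(x)=x-z'(\beta)$, the value $g_\beta(0)$ is nonincreasing in $\beta$ and $g_\beta(n)$ is nondecreasing. Hence
\[
r_\beta(0)=\E_\beta\,e^{-(\beta-\bmin)X},\qquad r_\beta(n)=\E_\beta\,e^{-(\bmax-\beta)(n-X)}.
\]
One query therefore yields a \emph{draw from $\nu_\beta$}, as follows. Draw $X\sim\mu_\beta$ and pick one of three options uniformly: report $X$; report $0$ with probability $e^{-(\beta-\bmin)X}$; or report $n$ with probability $e^{-(\bmax-\beta)(n-X)}$. If nothing is reported, the draw is \emph{blank}.

Note that $\nu_\beta(x)=\tilde c_xg_\beta(x)$ for a vector $\tilde c$ that does not depend on $\beta$. The total mass of $\nu_\beta$ lies in $[\frac13,1]$, and $\nu_{\bmin}(0),\nu_{\bmax}(n)\ge\frac13$.

\begin{observation}\label{obs}
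(a) As $\beta$ grows, $\nu_\beta[0,s]$ is nonincreasing for $s<n$, and $\nu_\beta[s,n]$ is nondecreasing for $s>0$.\\
(b) $|\log g_\alpha(x)-\log g_\beta(x)|\le n|\alpha-\beta|$ for $x\in[0,n]$.\\
(c) $r_\beta(s)\ge\min\{\nu_\beta[0,s],\nu_\beta[s,n]\}$ for $s\in[0,n]$.
\end{observation}
\begin{proof}
Parts (a) and (b) follow from the above and from $\partial_\beta\mu_\beta(A)=\operatorname{Cov}_\beta(X,\one_A)$. Part (c) is essentially from \cite{HK}. If $\theta\ge\beta$ and $x\ge s$, then $g_\theta(x)/g_\theta(s)\ge g_\beta(x)/g_\beta(s)$. So $1\ge\nu_\theta[s,n]\ge\nu_\beta[s,n]\,g_\theta(s)/g_\beta(s)$. For $\theta\le\beta$ use $[0,s]$ instead.
\end{proof}

\subsection{The quantile chain}

Explicit bounds on $L$ and $C_\delta$ come from a chain that ignores the prices. It resembles the cut-points of \cite{HK}, and we use it only in the analysis. Let $s_0=0$ and $\beta_1=\bmin$. While $\beta_i<\bmax$, let $s_i$ be the largest $s$ with $\mu_{\beta_i}[s,n]\ge\frac14$, and let $\beta_{i+1}$ be the largest $\beta\le\bmax$ with $\mu_\beta[0,s_i]\ge\frac14$. When $\beta_t=\bmax$, set $s_t=n$. Let $A_i=(s_{i-1},s_i]\cap\X$, with $0$ added to $A_1$.

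\begin{proposition}\label{prop:quant}
(a) We have $t=O(S)$, and $t\le n+2$ in the integer setting. An interval $J$ contains at most $2+\int_J\sqrt{z''}$ of the $\beta_i$.\\
(b) We have $\sum_x\Delta(x)\le12t$ and, omitting empty sets $A_i$ in the last sum,
\[
L\le\sum_i\sqrt{12\,w(\beta_i)},\qquad C_\delta\le12\sum_i\sup_{x\in A_i}\frac{w(\beta_i)}{\Delta(x)+\delta}.
\]
(c) In the log-concave setting, $\Delta(x)\ge\frac1{8(s_i-s_{i-1})}$ for $1<i<t$ and $x\in A_i$.
\end{proposition}
\begin{proof}
For $1<i<t$ the construction gives
\begin{equation}\label{eq:quant}
\mu_{\beta_{i-1}}[0,s_{i-1}]>\tfrac34,\qquad\mu_{\beta_i}[0,s_{i-1}]=\tfrac14,\qquad\mu_{\beta_i}(A_i)>\tfrac12.
\end{equation}
(a) The product $Z(\beta)\mu_\beta[0,s]$ is nondecreasing in $\beta$. So $Z(\beta_i)\ge3Z(\beta_{i-1})$ for $1<i<t$, and $t\le q+2$. Also $s_1<\dots<s_{t-1}$ are points of $\X$, which gives $t\le n+2$ in the integer setting. Since $|\partial_\beta\mu_\beta[0,s]|\le\frac12\sqrt{z''}$, we have $\int_{\beta_{i-1}}^{\beta_i}\sqrt{z''}\ge1$ for $1<i<t$. This proves the claim about $J$. Finally, if $t\ge3$ then $z'(\beta_2)\ge\frac34$, and Cauchy--Schwarz gives
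\[
t-3\le\int_{\beta_2}^{\bmax}\sqrt{z''}\le\Bigl(\int_{\beta_2}^{\bmax}z'\cdot\int_{\beta_2}^{\bmax}\frac{z''}{z'}\Bigr)^{1/2}\le\sqrt{q\log(4n/3)}.
\]
(b) For every $i$, both $\nu_{\beta_i}[0,s_{i-1}]$ and $\nu_{\beta_i}[s_i,n]$ are at least $\frac1{12}$. This bounds $L$. By Observation~\ref{obs}(c), $r_{\beta_i}\ge\frac1{12}$ on $A_i$. So $\sum_{x\in A_i}\Delta(x)\le12$, and placing mass $12\sup_{A_i}(\Delta+\delta)^{-1}$ at each $\beta_i$ is feasible in (\ref{eq:C}).

(c) Write $\mu=\mu_{\beta_i}$ and let $m$ be a mode. Suppose $x\le m$; the other case is symmetric. Log-concavity gives $\mu(x-j)/\mu(x)\le\mu(m-j)/\mu(m)$ for $j\ge0$. Summing over $j$ gives $\mu(x)\ge\mu[0,x]\,\mu(m)\ge\mu(m)/4$. By (\ref{eq:quant}), $\mu(m)\ge1/(2|A_i|)$.
\end{proof}

\subsection{Cells of an upper envelope}

Piecewise linear approximation of a convex function also underlies the cooling schedules of \cite{SVV}. We apply it on the axis of Hamiltonian values.

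\begin{lemma}\label{lem:cells}
Let $\{\ell_\beta\}$ be a nonempty family of affine functions with bounded slopes, and suppose $\Phi=\sup_\beta\ell_\beta$ is finite on $[0,n]$. There are points $0=y_0<\dots<y_K=n$ and indices $\alpha_1,\dots,\alpha_K$ such that:
\begin{itemize}
\item[(a)] $\ell_{\alpha_k}\ge\Phi-4$ on $[y_{k-1},y_k]$.
\end{itemize}
Call $I_k=(y_{k-1},y_k]$, with $0$ added to $I_1$, the \emph{cells}. For any affine $\ell$, let $D=\Phi-\ell$, and let $x^*$ minimize $D$ on $[0,n]$. Then:
\begin{itemize}
\item[(b)] If $k<K$ and $[y_{k-1},y_k]$ lies on one side of $x^*$, then $D$ grows by at least $1$ across this interval, moving away from $x^*$.
\item[(c)] If a nonempty set $Y$ has at most one point in each cell, then $\sum_{y\in Y}e^{-D(y)}\le7\max_{y\in Y}e^{-D(y)}$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\Phi$ is convex and Lipschitz. Let $y_k$ be the largest $y\le n$ such that the chord of $\Phi$ over $[y_{k-1},y]$ exceeds $\Phi$ by at most $1$. For $k<K$ the largest excess is exactly $1$, and the Lipschitz property makes $K$ finite.

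Choose $\alpha_k$ with $\ell_{\alpha_k}\ge\Phi-1$ at the midpoint of $I_k$. The chord minus $\ell_{\alpha_k}$ is affine, nonnegative on $[y_{k-1},y_k]$, and at most $2$ at the midpoint. So it is at most $4$ on this interval, which proves (a).

In (b), $D$ is monotone on the interval, and its chord exceeds it by $1$ somewhere. So its endpoint values differ by at least $1$.

For (c), list the points of $Y$ on one side of $x^*$ by increasing distance from $x^*$. A whole cell other than $I_K$ lies between the $j$th and the $(j+2)$nd point, so $D$ grows by at least $1$ between them. Each side therefore contributes at most $2/(1-e^{-1})<3.5$ times the largest term.
\end{proof}

\subsection{Statistical sampling}

We use two standard maximal inequalities, proved in Appendix~\ref{app}, and a form of noisy binary search.

\begin{lemma}\label{lem:nested}
Let $\hat\mu$ be the empirical distribution of $N$ samples from a finitely supported distribution $\mu$. Let $\mathcal C$ be a family of sets totally ordered by inclusion, and let $p\in(0,\frac12]$. With probability at least $1-3/(Np\eta^2)$, we have $|\E_{\hat\mu}h-\E_\mu h|\le\eta(\E_\mu h+p)$ for all $[0,1]$-valued $h$ whose nonempty level sets $\{h>y\}$, $0<y<1$, lie in $\mathcal C$.
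\end{lemma}

\begin{lemma}\label{lem:means}
Let $\hat a_j$ be the average of the first $j$ terms in a sequence of independent Bernoulli variables of mean $a>0$. For $u>0$ and an integer $m\ge1$, the probability that $|\hat a_j-a|>u$ for some $j\ge m$ is at most $2(1+u/a)^{-mu/2}$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.1]{GP}, sharpening \cite{KK}}]\label{th:nbs}
Suppose we can flip coins with unknown biases $0=x_0\le x_1\le\dots\le x_{N+1}=1$. Using $O(\log(N/\gamma))$ flips, we can find an index $V\in\{0,\dots,N\}$ that satisfies $x_V\le\frac34$ and $x_{V+1}\ge\frac14$ with probability at least $1-\gamma$.
\end{theorem}

\section{Solving $\Pratio$ with priced queries}\label{sec:ratio}

The construction of a short chain is deferred to Section~\ref{sec:chain}, where we prove the following.

\begin{theorem}\label{th:find}
With probability at least $1-\gamma$, the procedure ${\tt FindChain}(\gamma)$ pays $O(\Sigma)$ and returns a chain with $s_0<\dots<s_t$, together with upper bounds $b_1,\dots,b_t$ on its tolls such that $\sum_i\sqrt{b_i}=O(L)$.
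\end{theorem}

Fix such a chain, and let $p_i=w(\beta_i)/b_i$. After doubling the $b_i$, we may assume $p_i\le\frac12$. By the definition of the toll and Observation~\ref{obs}(c),
\begin{equation}\label{eq:p}
\nu_{\beta_i}[0,s]\ge p_i,\quad\nu_{\beta_i}[s,n]\ge p_i,\quad r_{\beta_i}(s)\ge p_i\qquad\text{for }s\in[s_{i-1},s_i].
\end{equation}
Let $\eta=\eps/12$ and $L'=\sum_i\sqrt{b_i}$. We make $N_i=\lceil100L'/(\eta^2p_i\sqrt{b_i})\rceil$ queries at each $\beta_i$. Each query gives both a sample from $\mu_{\beta_i}$ and a draw from $\nu_{\beta_i}$. Then
\begin{equation}\label{eq:alloc}
\sum_iN_iw(\beta_i)\le\frac{200L'^2}{\eta^2},\qquad\sum_i\frac1{N_ip_i}\le\frac{\eta^2}{100}.
\end{equation}

\begin{proposition}\label{prop:ratio}
From these samples we can solve $\Pratio$ with probability at least $0.9$.
\end{proposition}
\begin{proof}
We first treat the temperatures of the chain, using Bennett's acceptance ratio identity \cite{Bennett}. For $1\le i<t$ define
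\[
u_i=\sum_x\nu_{\beta_i}(x)\min\{1,e^{(\beta_{i+1}-\beta_i)(x-s_i)}\},\qquad
v_i=\sum_x\nu_{\beta_{i+1}}(x)\min\{1,e^{(\beta_i-\beta_{i+1})(x-s_i)}\}.
\]
Both $u_i/g_{\beta_i}(s_i)$ and $v_i/g_{\beta_{i+1}}(s_i)$ equal $\sum_x\tilde c_x\min\{e^{\beta_i(x-s_i)},e^{\beta_{i+1}(x-s_i)}\}$. Hence
\begin{equation}\label{eq:bar}
\frac{Z(\beta_{i+1})}{Z(\beta_i)}=e^{(\beta_{i+1}-\beta_i)s_i}\,\frac{u_i}{v_i}.
\end{equation}
Each minimum in $u_i$ and $v_i$ equals $1$ on a closed side of $s_i$. So (\ref{eq:p}) gives $u_i\ge p_i$ and $v_i\ge p_{i+1}$.

Let $\hat u_i,\hat v_i$ be the empirical means, with blank draws contributing $0$. They average $[0,1]$-valued variables, so their relative variances are at most $1/(N_ip_i)$ and $1/(N_{i+1}p_{i+1})$. The products $\prod_{i\le k}\hat u_i/u_i$ form a martingale in $k$. By (\ref{eq:alloc}), its variance is at most $e^{\eta^2/100}-1\le\eta^2/50$. By Doob's inequality, all these products lie in $[1-\eta,1+\eta]$ except with probability $0.02$. The same holds for the $\hat v_i$. Then (\ref{eq:bar}) gives every $Z(\beta_i)/Z(\beta_1)$ within a factor of $\frac{1+\eta}{1-\eta}$.

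Now let $\theta$ be any temperature. If $\beta_1<\theta<\beta_t$, choose $i$ with $\beta_i\le\theta\le\beta_{i+1}$ and put $s=s_i$. Splitting the sum $\sum_xc_xe^{\theta(x-s)}$ at $s$ gives
\begin{equation}\label{eq:interp}
\frac1{g_\theta(s)}=\frac{\E_{\beta_i}\bigl[e^{(\theta-\beta_i)(X-s)}\one_{X\le s}\bigr]}{g_{\beta_i}(s)}+\frac{\E_{\beta_{i+1}}\bigl[e^{(\theta-\beta_{i+1})(X-s)}\one_{X>s}\bigr]}{g_{\beta_{i+1}}(s)}.
\end{equation}
If $\theta\le\beta_1$, take $i=0$ and $s=0$, and keep only the second term, without its indicator. If $\theta\ge\beta_t$, take $i=t$ and $s=n$, and keep only the first term.

All these integrands lie in $[0,1]$. Those used at $\beta_i$ have level sets in two nested families: intervals that end at $s_i$, and intervals that start at $s_{i-1}$. Apply Lemma~\ref{lem:nested} with $p=p_i$ to both families, for all $i$. By (\ref{eq:alloc}), the total failure probability is at most $0.06$.

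By (\ref{eq:p}), $p_j/g_{\beta_j}(s)\le1/g_\theta(s)$ for each $\beta_j$ that occurs in (\ref{eq:interp}). So replacing the expectations by empirical means changes the right side by at most $3\eta/g_\theta(s)$, for all $\theta$ at once. Substituting also our estimates of $Z(\beta_j)/Z(\beta_1)$, we obtain $Z(\theta)/Z(\beta_1)$ within a factor of $e^{6\eta}$, because $\eta\le\frac1{24}$. Dividing by the estimate at $\bmin$ gives $Q(\theta)$ within a factor of $e^{12\eta}=e^\eps$.
\end{proof}

To prove Theorem~\ref{th:ratio}, call ${\tt FindChain}(\gamma/2)$, run Proposition~\ref{prop:ratio} independently $O(\log\frac1\gamma)$ times, and return the pointwise median. The price bound follows from (\ref{eq:alloc}).

\section{Solving $\Pcount$ with priced queries}\label{sec:count}

Scale the counts so that $Z(\bmin)=1$. Then $\pi=c$ and $Q=Z$. Let $\eta=\eps/4$, and let $M=\lceil C\eta^{-2}\log(R/\gamma)\rceil$ for a large absolute constant $C$.

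\begin{algorithm}[H]
\DontPrintSemicolon
compute $\hat Q$ by Theorem~\ref{th:ratio}, with accuracy $\eta$ and failure probability $\gamma/2$\;
set $\hat g_\beta(x)=e^{\beta x}/\hat Q(\beta)$ and $\hat r_\beta(x)=\hat g_\beta(x)/\sup_\alpha\hat g_\alpha(x)$\;
apply Lemma~\ref{lem:cells} to the lines $\ell_\beta=\log(\hat g_\beta/w(\beta))$ with $w(\beta)<\infty$\;
\ForEach{cell $I_k$ that meets $\X$}{
for $x\in I_k\cap\X$, set $N_x=\lceil M/(\delta\,\hat r_{\alpha_k}(x))\rceil$\;
sample from $\mu_{\alpha_k}$ until every such $x$ is finished; $x$ is \emph{finished} at the first time $n_x$ when it has appeared $M$ times or $N_x$ samples have been drawn\;
set $\hat\pi(x)=\hat a(x)/\hat g_{\alpha_k}(x)$, where $\hat a(x)$ is the frequency of $x$ in the first $n_x$ samples\;
}
\caption{Solving $\Pcount$ with prices $w$.\label{alg:count}}
\end{algorithm}

Line 6 is a truncated form of inverse binomial sampling, as used in \cite{DKLR}. It terminates because $\hat r_{\alpha_k}$ is bounded away from $0$ on $[0,n]$. Assume from now on that Line 1 succeeds. Then $\hat g/g\in[e^{-\eta},e^\eta]$ and $\hat r/r\in[\frac12,2]$.

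\begin{proposition}\label{prop:hits}
With probability at least $1-\gamma/2$, the vector $\hat\pi$ solves $\Pcount$, and
\begin{equation}\label{eq:nx}
n_x\le\frac{16M}{r_{\alpha_k}(x)\,(\Delta(x)+\delta)}\qquad\text{for all $k$ and all }x\in I_k\cap\X.
\end{equation}
\end{proposition}
\begin{proof}
Fix $x\in I_k\cap\X$. Write $r=r_{\alpha_k}(x)$, $a=\mu_{\alpha_k}(x)=\Delta(x)r$ and $\rho=M/N_x$. Then $\delta r/4\le\rho\le2\delta r$. If $c_x=0$, then $\hat\pi(x)=0$ and $n_x=M/\rho$, as required. So suppose $a>0$.

Let $m=\lfloor M/(2(a+\rho))\rfloor$, so that $M/(4(a+\rho))\le m\le N_x$. Let $\hat a_j$ be the frequency of $x$ in the first $j$ samples. Call $x$ \emph{good} if $|\hat a_j-a|\le\eta(a+\rho)$ for all $j\ge m$. By Lemma~\ref{lem:means} and Bernoulli's inequality $(1+\eta y)^{1/\eta}\ge1+y$, the probability that $x$ is not good is at most
\[
2\bigl(1+\eta(1+\rho/a)\bigr)^{-\eta M/8}\le2(2+\rho/a)^{-\eta^2M/8}\le4\cdot2^{-\eta^2M/8}\min\{1,4\Delta(x)/\delta\}.
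\]
By Proposition~\ref{prop:quant}, the sum of the last factor over all $x$ is $O(R)$. So for large $C$, all $x$ are good with probability at least $1-\gamma/2$.

Let $x$ be good. It appears at most $m(1+\eta)(a+\rho)<M$ times in the first $m$ samples, so $n_x\ge m$. Hence
\[
|\hat a(x)/a-1|\le\eta(1+\rho/a)\le2\eta\bigl(1+\delta/\Delta(x)\bigr).
\]
Since $\hat\pi(x)/\pi(x)=(\hat a(x)/a)\cdot g_{\alpha_k}(x)/\hat g_{\alpha_k}(x)$, the relative error of $\hat\pi(x)$ is at most
\[
2\eta e^\eta\bigl(1+\delta/\Delta(x)\bigr)+e^\eta-1\le\eps\bigl(1+\delta/\Delta(x)\bigr).
\]
If $a\le\rho$, then $n_x\le M/\rho\le2M/(a+\rho)$. If $a>\rho$, then $M\ge n_x\hat a(x)\ge n_xa/2\ge n_x(a+\rho)/4$. In both cases (\ref{eq:nx}) follows from $a+\rho\ge r(\Delta(x)+\delta)/4$.
\end{proof}

\begin{proposition}\label{prop:price}
If (\ref{eq:nx}) holds, then Lines 4--7 pay $O(MC_\delta)$.
\end{proposition}
\begin{proof}
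Let $x_k$ maximize $n_x$ over $I_k\cap\X$. Let $\N$ be feasible in (\ref{eq:C}), with $\int w\,d\N<\infty$. By (\ref{eq:nx}), the payment is at most
\[
16M\sum_k\frac{w(\alpha_k)}{r_{\alpha_k}(x_k)}\int r_\beta(x_k)\,d\N(\beta)=16M\int\sum_k\frac{w(\alpha_k)\,g_\beta(x_k)}{g_{\alpha_k}(x_k)}\,d\N(\beta).
\]
By Lemma~\ref{lem:cells}(a), the $k$th summand is at most $2e^4w(\beta)e^{\ell_\beta(x_k)-\Phi(x_k)}$. Since $\ell_\beta\le\Phi$, Lemma~\ref{lem:cells}(c) bounds the sum by $14e^4w(\beta)$. Now take the infimum over $\N$.
\end{proof}

These two propositions and Theorem~\ref{th:ratio} prove Theorem~\ref{th:main}.

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
For $w\equiv1$, Proposition~\ref{prop:quant} gives $L=O(t)$ and $C_\delta=O(t/\delta)$, and in the log-concave setting $C_\delta=O(n+1/\delta)$. Also $U=1$, so $\Sigma=O(t\log(nq/\gamma))$. Substitute these into Theorem~\ref{th:main}, and abort any run that exceeds the resulting bound. This proves the second and third statements. It also proves the first when $q\ge\log n$, since then $S\log n\le S^2$.

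For $q<\log n$, use in Line 1 the algorithm of Huber and Schott, which solves $\Pratio$ with $O(q^2\eps^{-2}\log\frac1\gamma)$ expected queries \cite{HS}; see also \cite[Theorem 3]{HK}.
\end{proof}

\section{Constructing a chain}\label{sec:chain}

We first show that there is a short chain with no very large toll. The same argument produces the function needed for the lower bound. We then give the search procedure.

\subsection{A dual description of $L$}

Write $\psi_\beta=\nu_\beta/w(\beta)$. The toll of $(s,\beta,s')$ is then $1/\min\{\psi_\beta[0,s],\psi_\beta[s',n]\}$.

\begin{lemma}\label{lem:dual}
(a) There is a nondecreasing function $\lambda$ on $[0,n]$, with $\lambda(0)=0$ and $\lambda(n)=\Theta(L)$, and there are numbers $a_\beta$, such that
\begin{equation}\label{eq:var}
\sum_x\psi_\beta(x)\,(\lambda(x)-a_\beta)^2=O(1)\qquad\text{for all }\beta.
\end{equation}
(b) There is a chain of length $O(L)$ whose tolls are all at most $C_0W$, for an absolute constant $C_0$.
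\end{lemma}
\begin{proof}
We consider only temperatures of finite price. Apply Lemma~\ref{lem:cells} to $\ell_\beta=\log(g_\beta/w(\beta))$, and note that $\psi_\beta(x)=\tilde c_xe^{\ell_\beta(x)}$. Let $\ov(\alpha,\beta)=\sum_x\min\{\psi_\alpha(x),\psi_\beta(x)\}$. Define
\[
o_0=\sup_\beta\psi_\beta(0),\qquad o_K=\sup_\beta\psi_\beta(n),\qquad o_k=\sup_\beta\min\{\ov(\alpha_k,\beta),\ov(\beta,\alpha_{k+1})\}\quad(0<k<K).
\]
Taking $\beta=\alpha_k$ shows that $o_k\ge\ov(\alpha_k,\alpha_{k+1})>0$. Set
\[
\lambda(x)=\sum_{k=0}^{K-1}\frac{\one_{x>y_k}}{\sqrt{o_k}}+\frac{\one_{x=n}}{\sqrt{o_K}},\qquad\text{so that}\quad\lambda(n)=\sum_{k=0}^Ko_k^{-1/2}.
\]

\emph{The bound (\ref{eq:var}).} Fix $\beta$. Let $D=\Phi-\ell_\beta\ge0$ be minimized at $x^*\in I_i$. For $0<k<K$ put $m_k=\min\{\psi_\beta[0,y_k],\psi_\beta(y_k,n]\}$. We claim that
\begin{equation}\label{eq:mk}
m_k\le e^4o_k\ \text{ always},\qquad m_k\le e^{5-|k-i|}o_k\ \text{ if }|k-i|\ge6.
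\end{equation}
Let $\alpha\in\{\alpha_k,\alpha_{k+1}\}$, and consider the affine function $u=\ell_\alpha-\ell_\beta$. By Lemma~\ref{lem:cells}(a), $u(y_k)\ge D(y_k)-4\ge-4$. So $u\ge-4$ on all of $[0,y_k]$ or on all of $[y_k,n]$. This gives $\ov(\alpha,\beta)\ge e^{-4}m_k$ for both choices of $\alpha$, which is the first claim.

Now let $|k-i|\ge6$. Lemma~\ref{lem:cells}(b) gives $D(y_k)\ge D(x^*)+|k-i|-1$. Hence
\[
u(y_k)\ge D(x^*)+|k-i|-5>D(x^*)\ge u(x^*).
\]
So $u\ge|k-i|-5$ on the closed side of $y_k$ that does not contain $x^*$. This side is the same for both choices of $\alpha$. Therefore $\ov(\alpha_k,\alpha_{k+1})\ge e^{|k-i|-5}m_k$, which is the second claim.

In $L^2(\psi_\beta)$, the function $\one_{x>y_k}$ is within distance $\sqrt{m_k}$ of a constant, for $0<k<K$. Likewise $\one_{x>0}$ and $\one_{x=n}$ are within $\sqrt{o_0}$ and $\sqrt{o_K}$ of constants. By the triangle inequality and (\ref{eq:mk}), $\lambda$ is within $2+\sum_k\sqrt{m_k/o_k}=O(1)$ of a constant $a_\beta$. This proves (\ref{eq:var}).

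\emph{Every chain has length $\Omega(\lambda(n))$.} Let $(s,\beta,s')$ be a link with toll $b$. Since $\lambda$ is nondecreasing, (\ref{eq:var}) gives $\lambda(s')-a_\beta\le O(\sqrt b)$ and $a_\beta-\lambda(s)\le O(\sqrt b)$. Summing $\lambda(s')-\lambda(s)$ along a chain shows that $\lambda(n)=O(L)$.

\emph{Some chain has length $O(\lambda(n))$.} For $0<k<K$, choose $\alpha_k'$ with $\ov(\alpha_k,\alpha_k')$ and $\ov(\alpha_k',\alpha_{k+1})$ both at least $o_k/2$. Use the temperatures $\alpha_1,\alpha_1',\alpha_2,\dots,\alpha'_{K-1},\alpha_K$ in this order. Between consecutive temperatures $\alpha,\alpha'$, place a median of the measure $\min\{\psi_\alpha,\psi_{\alpha'}\}$. Both $\psi_\alpha$ and $\psi_{\alpha'}$ have mass at least $\ov(\alpha,\alpha')/2$ on each closed side of this median. At the two ends, $\psi_{\alpha_1}(0)\ge e^{-4}o_0$ and $\psi_{\alpha_K}(n)\ge e^{-4}o_K$. So the link at $\alpha_k$ has toll $O(1/o_{k-1}+1/o_k)$, and the link at $\alpha_k'$ has toll at most $4/o_k$. This chain has length $O(\lambda(n))$, which completes (a).

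For (b), it remains to show $o_k=\Omega(1/W)$ when $W<\infty$. Clearly $o_0,o_K\ge1/(3W)$. For $0<k<K$, consider the two sets $\{\beta:\nu_\beta[0,y_k]\ge\frac16\}$ and $\{\beta:\nu_\beta(y_k,n]\ge\frac16\}$. They are closed and nonempty, and they cover $[\bmin,\bmax]$, so they intersect. At a common point $m_k\ge1/(6W)$, and (\ref{eq:mk}) finishes the proof.
\end{proof}

\subsection{The {\tt Advance} subroutine}

This subroutine finds, for a given budget, a link from $s$ that reaches as far as possible.

\begin{lemma}\label{lem:adv}
Let $0\le s<n$, and let $B\ge1$ be a power of $4$. There is a procedure ${\tt Advance}(s,B,\gamma)$ that pays $O(B\log(2B)\log\frac{nqB}\gamma)$ and returns either a link $(s,\beta,s')$ or nothing. With probability at least $1-\gamma$, both of the following hold:
\begin{itemize}
\item[(a)] A returned link has toll at most $24B$.
\item[(b)] If some link $(s,\alpha,m)$ with $m>s$ has toll at most $B/2$, then a link with $s'\ge m$ is returned.
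\end{itemize}
\end{lemma}
\begin{proof}
Split $[\max\{\bmin,\bmax-q-\log B\},\bmax]$ into $O(n(q+\log B))$ pieces of length at most $1/n$. For each integer $j$ with $1\le2^j\le B$, set $p=2^j/B$ and $G=6/p$, and do the following.
\begin{enumerate}
\item From each piece that contains a temperature of price at most $2^j$, pick one such temperature. Call these $\theta_1<\dots<\theta_N$. If there are none, skip this $j$.
\item Coin $i$ shows heads if none of $G$ draws from $\nu_{\theta_i}$ lands in $[0,s]$. Its bias $x_i=(1-\nu_{\theta_i}[0,s])^G$ is nondecreasing in $i$, by Observation~\ref{obs}(a). Apply Theorem~\ref{th:nbs}, with dummy coins $0$ and $N+1$. If $V=0$, skip this $j$. Otherwise let $\beta=\theta_V$.
\item Take an odd number $O(\log(2B/\gamma))$ of batches of $G$ draws from $\nu_\beta$, counting blanks as $-\infty$. Let $s'$ be the median of the batch maxima. If $s'\ge0$, record the link $(s,\beta,s')$.
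\end{enumerate}
Return the recorded link with the largest $s'$. Each batch and each coin flip costs at most $6B$, which gives the price bound.

Fix $j$. If Step 2 succeeds, then $1-G\nu_\beta[0,s]\le x_V\le\frac34$, so $\nu_\beta[0,s]\ge\frac1{4G}=p/24$. In Step 3, a batch maximum lies in the upward closed set $\{y\ge0:\nu_\beta[y,n]<\frac1{4G}\}$ with probability at most $\frac14$. Let $m^*$ be the largest value with $\nu_\beta[m^*,n]\ge p/e$, if there is one. A batch maximum is smaller than $m^*$ with probability at most $e^{-6/e}<\frac14$.

By Chernoff bounds and a union bound, with probability at least $1-\gamma$ the following holds for every $j$. Step 2 succeeds, every recorded link has $\nu_\beta[s',n]\ge p/24$, and $s'\ge m^*$ whenever $m^*$ exists. Each recorded link then has toll at most $24\cdot2^j/p=24B$, which is (a).

For (b), take $j=\lceil\log_2w(\alpha)\rceil$. Then $2^j<2w(\alpha)\le B$, and both $\nu_\alpha[0,s]$ and $\nu_\alpha[m,n]$ are at least $2w(\alpha)/B\ge p$. For $x\ge1$ we have $g_\alpha(x)\le e^{q-(\bmax-\alpha)}g_{\bmax}(x)$. Since $m>0$, this gives
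\[
1/B\le\nu_\alpha[m,n]\le e^{q-(\bmax-\alpha)}.
\]
So $\alpha$ lies in one of the pieces, and some $\theta_i$ is within $1/n$ of $\alpha$. By Observation~\ref{obs}(b), both $\nu_{\theta_i}[0,s]$ and $\nu_{\theta_i}[m,n]$ are at least $p/e$. The first bound gives $x_i\le e^{-6/e}<\frac14\le x_{V+1}$, so $i\le V$. The second bound and Observation~\ref{obs}(a) then give $\nu_\beta[m,n]\ge p/e$. Hence $s'\ge m^*\ge m$.
\end{proof}

\subsection{The sweep}

We interleave budgets on a dyadic timetable, in the spirit of the universal restart strategy of Luby, Sinclair and Zuckerman \cite{LSZ}. A link with budget $d^2$ starts from the frontier as it was $d$ rounds earlier. This delay is what keeps the final chain short.

\begin{algorithm}[H]
\DontPrintSemicolon
set $\sigma_0=0$\;
\For{$\tau=1,2,\dots$ {\rm until $\sigma_\tau=n$}}{
\ForEach{$d\in\{1,2,4,\dots\}$ that divides $\tau$ and has $d^2\le8C_0W$}{
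call ${\tt Advance}(\sigma_{\tau-d},\,d^2,\,\gamma/(2\tau^3))$\;
}
let $\sigma_\tau$ be the largest of $\sigma_{\tau-1}$ and the values $s'$ returned in this round\;
}
\While{$\tau>0$}{
\lIf{$\sigma_\tau=\sigma_{\tau-1}$}{set $\tau\leftarrow\tau-1$}
\lElse{prepend the link $(\sigma_{\tau-d},\beta,\sigma_\tau)$ that attained $\sigma_\tau$, with $b=24d^2$, and set $\tau\leftarrow\tau-d$}
}
\caption{${\tt FindChain}(\gamma)$.}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:find}]
Round $\tau$ makes at most $\tau$ calls. So all calls succeed except with probability $\sum_\tau\gamma/(2\tau^2)<\gamma$. Assume that they do.

Let $(m_{i-1},\theta_i,m_i)$ be the links of the chain in Lemma~\ref{lem:dual}(b), with tolls $b_i^*$. Let $d_i$ be the least power of $2$ with $d_i^2\ge2b_i^*$. Then $d_i^2\le8b_i^*\le8C_0W$.

Suppose $\sigma_\tau\ge m_{i-1}$, and let $\tau'\ge\tau$ be the next multiple of $d_i$. If $\sigma_{\tau'}<m_i$, then $(\sigma_{\tau'},\theta_i,m_i)$ is a link of toll at most $b_i^*$, and Lemma~\ref{lem:adv}(b) gives $\sigma_{\tau'+d_i}\ge m_i$. So the frontier reaches $m_i$ by round $\tau+2d_i$. By induction, the sweep ends after $T\le2\sum_id_i=O(L)$ rounds.

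The second loop produces a chain with strictly increasing $s_i$. By Lemma~\ref{lem:adv}(a), the values $b$ bound its tolls. The values $d$ of its links sum to at most $T$, so $\sum_i\sqrt{b_i}\le\sqrt{24}\,T=O(L)$.

Finally, each $d$ is used at most $T/d$ times, and only if $d\le\min\{T,\sqrt{8C_0W}\}=O(U)$. Summing over powers of $2$, the total payment is
\[
\sum_d\frac Td\cdot O\Bigl(d^2\log(2d)\log\frac{nqT}\gamma\Bigr)=O(\Sigma).\qedhere
\]
\end{proof}

\section{Combinatorial applications}

\begin{proof}[Proof of Theorem~\ref{th:app}]
Let $\bmin=-\log f_0$ and $\bmax=\log(5f)$. We may take $q=n(\bmax-\bmin)$. At the temperature $\log(c_{x-1}/c_x)\in[-\log f_0,\log f]$, both $x-1$ and $x$ are modes. So, as in \cite{HK}, $\Delta(x)\ge\delta:=1/(n+1)$ for all $x$, and it suffices to solve $\Pcount$ with $\eps$ reduced by a constant factor.

We bound $L$ and $C_\delta$ using the quantile chain. The hypothesis on $f$ gives
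\begin{equation}\label{eq:def}
n-z'(\beta)=\sum_{k=0}^{n-1}(k+1)\,\mu_\beta(n-k-1)\le fe^{-\beta}.
\end{equation}
Split $[\bmin,\bmax]$ into $O(\log(ff_0))$ intervals of length at most $1$. Let $J$ be one of them, with left endpoint $\theta$. By Cauchy--Schwarz and (\ref{eq:def}),
\[
\int_J\sqrt{z''}\le\sqrt{n-z'(\theta)}\le\sqrt{\min\{n,fe^{-\theta}\}}.
\]
Also $w=O(1+e^{a\theta})$ on $J$. By Proposition~\ref{prop:quant}(a), $J$ contributes $O(\sqrt n)$ to $\sum_i\sqrt{w(\beta_i)}$ if $\theta\le0$. If $\theta>0$, it contributes $O(e^{a\theta/2}+\sqrt{fe^{(a-1)\theta}})=O(f^{a/2})$. Hence $L^2=O((n+f^a)\log^2(ff_0))$.

In the bound on $C_\delta$ from Proposition~\ref{prop:quant}(b), the term $i=1$ is $O(1/\delta)=O(n)$. By (\ref{eq:def}), $\mu_{\bmax}[0,n-1]\le\frac15$, so $s_{t-1}=n$ and $A_t$ is empty. For $1<i<t$, (\ref{eq:quant}) and (\ref{eq:def}) give $(n-s_{i-1})/4\le fe^{-\beta_i}$. By Proposition~\ref{prop:quant}(c), these terms sum to a constant times at most
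\[
\sum_{1<i<t}(s_i-s_{i-1})\Bigl(1+\frac{4f}{n-s_{i-1}}\Bigr)^a\le\sum_{k=1}^n\Bigl(1+\frac{4f}k\Bigr)^a=O(n+f^a\log n).
\]
Now apply Theorem~\ref{th:main}.
\end{proof}

\paragraph{Running time.} Let $P$ be the price bound just proved, and abort any run that would exceed it. At most $P$ queries are then made. By coupling, samplers with total variation error $\gamma/P$ add at most $\gamma$ to the failure probability.

The remaining work takes $\tilde O(P+n^2)$ arithmetic operations. The sets $\{w\le2^j\}$ are intervals, so the grids in {\tt Advance} need not be listed. In Lines 2--3 of Algorithm~\ref{alg:count}, we restrict the temperatures to a grid of spacing at most $1/(4n)$. By Observation~\ref{obs}(b), this changes $\Phi$ by $O(1)$ and keeps $\hat r/r\in[\frac12,2]$, so Propositions~\ref{prop:hits} and~\ref{prop:price} still hold. The grid has $\tilde O(n)$ points, and $\hat Q$ is evaluated at each from histograms in $\tilde O(n)$ operations.

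\subsection{Counting connected subgraphs}

Let $c_x$ count the connected spanning subgraphs with $|E|-x$ edges, so that $n=|E|-|V|+1$ and $c_0=1$. These numbers count the independent sets of the cographic matroid by size, so they are log-concave \cite{AHK}. Chen, Guo, Zhang and Zou \cite[Corollary 3]{CGZZ} sample from $\mu_\beta$, within total variation distance $\rho$, in expected time $\tilde O(|E|(1+e^\beta)\log\frac1\rho)$.

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Clearly $c_1\le|E|$. A subgraph counted by $c_{n-k-1}$ has $k+1$ edges outside a fixed spanning tree of it. Deleting any one of them leaves a subgraph counted by $c_{n-k}$, and each of those arises in at most $|E|$ ways. So Theorem~\ref{th:app} applies with $f_0=f=|E|$ and $a=1$. The price is $\tilde O(|E|/\eps^2)$, and one unit of price takes time $\tilde O(|E|)$.
\end{proof}

\subsection{Counting matchings}

Let $c_x$ count the matchings with $x$ edges, so that $n=|V|/2$ and $c_0=1$. The polynomial $\sum_xc_xu^x$ has only real roots \cite{HL}. The Jerrum--Sinclair chain \cite{JS96}, in the form quoted in \cite{HK}, samples from $\mu_\beta$ within distance $\rho$ in time $\tilde O(|E||V|^2(1+e^\beta)\log\frac1\rho)$.

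\begin{proof}[Proof of Corollary~\ref{cor:match}]
By Newton's inequalities, the counts are log-concave and $(k+1)c_{n-k-1}/c_{n-k}$ is nonincreasing in $k$. This ratio is at most $f$ for $k=0$. So Theorem~\ref{th:app} applies with $f_0=|E|$ and $a=1$.

Each perfect matching contains $n$ near-perfect matchings, and each of these extends to only one perfect matching. So $f\ge n$, and the price is $\tilde O(f/\eps^2)$. One unit of price takes time $\tilde O(|E||V|^2)$. For minimum degree at least $|V|/2$ we may take $f=O(|V|^2)$ \cite{JS89}.
\end{proof}

\section{Lower bounds on price}\label{sec:lb}

We now prove Theorem~\ref{th:lb}. The method is a change of measure for adaptive sampling, as in \cite{KCG}. Tilting the counts by a function of small variance is also the approach of \cite{GLYYZ,Mic}. What is specific to prices is the choice of the tilts.

Call $x\in\X$ \emph{light} if $\Delta(x)<\delta$. For a finite set $Y\subseteq\X$ containing $0$ and $n$, let $c^Y$ be obtained from $c$ by adding $\delta/g^*(y)$ to $c_y$ at each light $y\in Y$. Call $Y$ \emph{admissible} if $\sum_{\text{light }y\in Y}r_\beta(y)\le9$ for all $\beta$. In that case the instance $c'=c^Y$ satisfies
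\begin{equation}\label{eq:prime}
Z\le Z'\le(1+9\delta)Z,\qquad\mu'_\beta\le\mu_\beta+\delta\sum_{y\in Y}r_\beta(y)\one_y,\qquad\Delta'(y)\ge\delta/6\ \text{ for }y\in Y.
\end{equation}

\begin{lemma}\label{lem:kl}
Let $Y$ be admissible and $c'=c^Y$. Suppose an algorithm as in Theorem~\ref{th:lb} pays at most $P$ on $c'$ with probability more than $\frac34$. Then there is a measure $\N$ with $\int w\,d\N\le P$ such that
\[
\int\Var_{\mu'_\beta}(h)\,d\N(\beta)\ge\Gamma:=\frac{\log(1/\gamma)}{6\,(110\eps)^2}
\]
for every $h:[0,n]\to[0,1]$ that takes both values $0$ and $1$ on $Y$.
\end{lemma}
\begin{proof}
Abort the algorithm before any query that would raise its payment above $P$. It then makes at most $P$ queries. Let $\N(A)$ be its expected number of queries in $A$ when it is run on $c'$. Then $\int w\,d\N\le P$.

Let $\xi=110\eps<\log2$ and $c''_x=c'_xe^{\xi h(x)}$. In both $c'$ and $c''$, every $y\in Y$ has maximum probability at least $\delta/24$. So a correct output has relative error at most $25\eps$ on $Y$, and it determines the logarithm of any ratio of two counts in $Y$ within $51\eps$. One such logarithm differs by $\xi>102\eps$ between $c'$ and $c''$. Hence no output is correct for both.

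Consider the event that the algorithm is not aborted and its output is correct for $c'$. It has probability at least $\frac34-\gamma\ge\frac12$ on $c'$, and at most $\gamma$ on $c''$. So the Kullback--Leibler divergence between the two transcripts is at least $\frac12\log\frac1\gamma-\log2\ge\frac16\log\frac1\gamma$.

By the chain rule, this divergence equals $\int\mathrm{KL}(\mu'_\beta\|\mu''_\beta)\,d\N(\beta)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\mathrm{KL}(\mu'_\beta\|\mu''_\beta)=\log\E_{\mu'_\beta}e^{\xi(h-\E_{\mu'_\beta}h)}\le\xi^2\Var_{\mu'_\beta}(h).\qedhere
\]
\end{proof}

\subsection{The bound in terms of $L$}

Take $Y=\{0,n\}$, which is admissible. Take $h=\lambda/\lambda(n)$, with $\lambda$ from Lemma~\ref{lem:dual}. By (\ref{eq:prime}) we have $\mu'_\beta\le3\nu_\beta$. So (\ref{eq:var}) gives $\Var_{\mu'_\beta}(h)=O(w(\beta)/L^2)$, and Lemma~\ref{lem:kl} gives $P=\Omega(\Gamma L^2)$.

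\subsection{The bound in terms of $C_\delta$}

We apply Lemma~\ref{lem:cells} twice. The lines $\ell_\beta=\log(g_\beta/w(\beta))$ with $w(\beta)<\infty$ give the \emph{priced cells} $I_k$, with temperatures $\alpha_k$ and envelope $\Phi$. The lines $\log g_\beta$ give the \emph{unit cells}, with envelope $\log g^*$. Define
\[
\bar w(x)=g^*(x)e^{-\Phi(x)},\qquad v(x)=\frac{\bar w(x)}{\Delta(x)+\delta}.
\]
For $\beta$ of finite price,
\begin{equation}\label{eq:wbar}
\bar w(x)\,r_\beta(x)=w(\beta)\,e^{\ell_\beta(x)-\Phi(x)}.
\end{equation}

In each priced cell that meets $\X$, choose $x_k\in I_k\cap\X$ with $v(x_k)\ge\frac12\sup_{I_k\cap\X}v$. By (\ref{eq:wbar}) and Lemma~\ref{lem:cells}(a), placing mass $2e^4v(x_k)/w(\alpha_k)$ at each $\alpha_k$ is feasible in (\ref{eq:C}). So $C_\delta\le2e^4\sum_kv(x_k)$.

We must thin out the light points $x_k$ to get an admissible set. Let $Y_0$ contain all $x_k$ that are not light. In addition, from each unit cell that contains a light $x_k$, include one with the largest $\bar w(x_k)$.

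On a unit cell there is an affine $\ell$ with $\ell\le\log g^*\le\ell+4$, so $e^{\ell-\Phi}\le\bar w\le e^4e^{\ell-\Phi}$ there. Apply Lemma~\ref{lem:cells}(c) for the priced cells to this $\ell$. It shows that the values $\bar w(x_k)$ of the light points in the unit cell sum to at most $7e^4$ times their maximum. At light points, $\bar w/(2\delta)\le v\le\bar w/\delta$. Therefore
\[
\sum_{y\in Y_0}v(y)\ge\frac1{14e^4}\sum_kv(x_k)=\Omega(C_\delta).
\]

Let $Y=Y_0\cup\{0,n\}$. Each unit cell contains at most one light point of $Y_0$. By Lemma~\ref{lem:cells}(c) for the unit cells, the values $r_\beta(y)$ at these points sum to at most $7$. So $Y$ is admissible.

For $y\in Y_0$, apply Lemma~\ref{lem:kl} to $h=\one_y$. By (\ref{eq:prime}), $\Var_{\mu'_\beta}(h)\le\mu'_\beta(y)\le(\Delta(y)+\delta)r_\beta(y)$. Hence $\int\bar w(y)r_\beta(y)\,d\N\ge\Gamma v(y)$. Sum over $Y_0$, and use (\ref{eq:wbar}) and Lemma~\ref{lem:cells}(c) for the priced cells:
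\[
\Gamma\sum_{y\in Y_0}v(y)\le\int w(\beta)\sum_{y\in Y_0}e^{\ell_\beta(y)-\Phi(y)}\,d\N(\beta)\le7P.
\]
Thus $P=\Omega(\Gamma C_\delta)$.

To finish the proof of Theorem~\ref{th:lb}, let $c'$ be the instance from the first construction if $L^2\ge C_\delta$, and from the second otherwise. If no point is light, both constructions give $c'=c$.

\appendix
\section{Proofs for statistical sampling}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem:nested}.}
Since $\mathcal C$ is nested, we may couple the samples so that $\hat\mu(A)=F(\mu(A))$ for all $A\in\mathcal C$, where $F$ is the empirical distribution function of $N$ uniform variables on $[0,1]$. The process $F(u)/u$ is a reverse martingale, and $(F(u)-u)/(1-u)$ is a martingale \cite[Section 3.6]{SW}. At $u=p$ their variances are at most $1/(Np)$ and $2p/N$ respectively.

By Doob's inequality, $|F(u)-u|\le\eta u$ for all $u\ge p$, except with probability $1/(Np\eta^2)$. Likewise $|F(u)-u|\le\eta p$ for all $u\le p$, except with probability $2/(Np\eta^2)$. When both hold, $|\hat\mu(A)-\mu(A)|\le\eta(\mu(A)+p)$ for all $A\in\mathcal C$. Integrate this over the sets $A=\{h>y\}$, $0<y<1$. \qed

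\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:means}.}
The averages $\hat a_j$ form a reverse martingale. Doob's inequality for $e^{\theta\hat a_j}$ shows that the Chernoff bounds for $\hat a_m$ also bound the probability of a deviation at any $j\ge m$. With $y=u/a$, these bounds are $\exp(-ma((1+y)\log(1+y)-y))$ for the upper tail and $\exp(-may^2/2)$ for the lower tail. Since $\frac{2y}{2+y}\le\log(1+y)\le y$, each is at most $(1+y)^{-may/2}$. \qed

\end{document}
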